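# Empirical Likelihood Auditing over Infinitely Many Subgroups: A Uniform Wilks Theorem with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who searches the data for badly served subgroups must account for that search, and the resulting $p$-values can be very small. Tang, Xie, Zeng and Zhu proved that the empirical likelihood (EL) ratio for one prespecified list of subgroups has a chi-squared limit. We prove a nonasymptotic version for the largest EL ratio over a family of lists drawn from a Vapnik–Chervonenkis class. Its tail at $x$ agrees with that of the supremum of a chi-squared process, with vanishing relative error, for $x=o(n\nu/\log^{10}n)$. Here $\nu$ is a lower bound on the covariance within each list, and it may tend to zero. Different lists may overlap arbitrarily. The range is optimal up to the logarithmic factor, whereas Gaussian tail approximations for maxima of sums or studentized sums in general end at $x\asymp n^{1/3}$. The same accuracy holds for a critical value computed from the audited sample. This gives certification and flagging procedures that remain valid at exponentially small levels.

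*Keywords:* Fairness auditing; Moderate deviations; Gaussian approximation; Familywise error

## 1 Introduction

A prediction rule can perform well on every broad demographic category and still fail on an intersection of categories. The affected group is seldom known in advance, so auditors examine rich classes of groups, such as all cells defined by thresholds on a few attributes (Kearns et al., 2018; Cherian and Candès, 2024). They then ask whether any disparity is present (certification) and where it lies (flagging).

Tang et al. (2026a) address both questions with empirical likelihood (Owen, 1990). Their main theorem states that, for a bounded metric and a fixed list of $m$ groups, the EL ratio converges in law to $\chi^2_m$. It does not cover a list selected from the data. It also gives no guarantee that a small nominal $p$-value has the right order of magnitude.

Earlier work addresses parts of this problem. For suprema over Vapnik–Chervonenkis (VC) classes, there are the bootstrap audits of Cherian and Candès (2024) and the Gaussian approximations of Chernozhukov et al. (2014) and König et al. (2020). These control absolute error. So do the limit theorems for a single EL ratio of growing dimension (Hjort et al., 2009; Shen and Xu, 2026).

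Relative error bounds are known for Student's statistic (Jing et al., 2003), for Hotelling's statistic (Liu and Shao, 2013; Liu et al., 2026; Jing et al., 2026), for maxima of sums (Kuchibhotla et al., 2021), and for maxima of self-normalized sums (arXiv:2612.20356). These results allow unbounded data. On the chi-squared scale they reach at most $x=o(n^{1/3})$, and skewness makes that restriction necessary.

Likelihood ratios are known to have more accurate tails. Mykland (1995, 1999) explains this for EL through its dual likelihood, and Robinson et al. (2003) obtain relative error for a single saddlepoint statistic. Siegmund and Yakir (2000) use a change of measure to evaluate the tails of scan statistics with an explicit local structure. We know of no relative error theorem beyond $n^{1/3}$ for EL ratios maximized over a general class. This paper proves one, with the following contributions.

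- **A uniform Wilks theorem.** Theorem 1 bounds the relative error in the tail of the largest EL ratio over a family of lists. It allows rare groups and arbitrary correlation between lists, and it contains Theorem 1 of Tang et al. (2026a).
- **A nearly optimal range.** For fixed list length and VC dimension, the approximation holds for $x=o(n\nu/\log^{10}n)$. It can fail at $x=10n\nu$ (Proposition 1).
- **Calibration from the same sample.** Theorem 2 shows that Gaussian multiplier critical values retain this accuracy, although the sample is atypical whenever the test rejects.
- **Flagging of overlapping groups.** Theorem 3 controls the familywise error over the whole class under one-sided composite hypotheses.

The proof combines the dual likelihood and change-of-measure ideas above with Lindeberg replacement for a smoothed maximum (Chatterjee, 2005; see also Chernozhukov et al., 2013). The new step is to make each replacement under the tilt belonging to a coordinate that currently leads. Only differences between nearby coordinates then matter, and the usual error of order $x^{3/2}/\sqrt n$ does not arise.

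Section 2 gives the setup. Sections 3 and 4 treat certification and flagging, and Section 5 concludes. Proofs are in the Supplemental Material.

## 2 The setup

The auditor observes independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\sim P$, with $n\ge3$. A prediction rule $h$ is evaluated by a metric $M=M(h(X),Y)$ against a known target $\theta_P$. We use the disparity of Cherian and Candès (2024).

**Definition 1.** The disparity of a group $G$ is $\epsilon^*_G=\mathbb E[M\mid Z\in G]-\theta_P$.

Let $\mathcal G$ be a class of groups, taken countable to avoid questions of measurability. Let $\mathcal A$ be a nonempty family of lists, each consisting of at most $m$ members of $\mathcal G$. For example, $\mathcal A$ may consist of all single groups, or of the lists of leaves of decision trees of a given depth. All of $P$, $\mathcal G$, $\mathcal A$ and $m$ may depend on $n$.

**Notation.** We write $Pf=\mathbb Ef(Z)$ and $\mathbb P_nf=n^{-1}\sum_if(Z_i)$. The norms of $L_2(P)$ and $L_2(\mathbb P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$, and $|\cdot|_\infty$ is the maximum norm of a vector. The standard normal tail is $\bar\Phi$. The centered Gaussian process $W$ has covariance $\mathbb EW(f)W(g)=\langle f,g\rangle$. We set $\log y=-\infty$ for $y\le0$.

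## 3 Model fairness certification

We test $H_0:\epsilon^*_G=0$ for every group $G$ that occurs in $\mathcal A$.

### 3.1 EL certification over a family of lists

For a list $A$ and a candidate disparity function $\epsilon$, let
$$g_A(Z;\epsilon)=\big((M-\theta_P-\epsilon_G)\mathbf 1_G\big)_{G\in A}.$$
The EL ratio statistic is
$$\ell_A(\epsilon)=-2\sup\Big\{\sum_i\log(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\,g_A(Z_i;\epsilon)=0\Big\}.$$
It has the dual form
$$\ell_A(\epsilon)=2\sup_\lambda\sum_i\log\{1+\lambda^\top g_A(Z_i;\epsilon)\}.\tag{3.1}$$
This is Lagrange duality when strictly positive feasible weights exist. Otherwise both sides are infinite, by Stiemke's lemma.

Write $g_A=g_A(\cdot\,;\epsilon^*)$ and $\Sigma_A=Pg_Ag_A^\top$. We impose the following conditions.

- **C1.** $0\le M\le1$.
- **C2.** $\lambda_{\min}(\Sigma_A)\ge\nu>0$ for every $A\in\mathcal A$.
- **C3.** Either $\mathcal G$ has VC dimension at most $V$, where $V\ge1$, and $H=mV\log n$; or $\mathcal G$ is finite and $H=m\log(n|\mathcal G|)$.

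**Remark 1.** After rescaling, C1 is the boundedness assumption of Tang et al. (2026a). Condition C2 is their eigenvalue assumption, imposed on each list separately. It does not restrict the correlation between lists. For a list of disjoint groups, it says that $P(G)\operatorname{Var}(M\mid G)\ge\nu$ for each group.

Define
$$\chi^2_A=W(g_A)^\top\Sigma_A^{-1}W(g_A),\qquad \delta_n(x)=\Big(\frac{m\,x\,H^{10}}{n\nu}\Big)^{1/8}.$$
Each $\chi_A^2$ is chi-squared with $|A|$ degrees of freedom.

**Theorem 1.** *For every $x_0>0$ there are constants $c,C>0$, depending only on $x_0$, with the following property. If C1–C3 hold, $x\ge x_0$ and $\delta_n(x)\le c$, then*
$$\left|\frac{\mathbb P\{\sup_{A\in\mathcal A}\ell_A(\epsilon^*)>x\}}{\mathbb P\{\sup_{A\in\mathcal A}\chi^2_A>x\}}-1\right|\le C\delta_n(x).$$

For a fixed law and a single list of $m$ groups, $\delta_n(x)\to0$ for every $x>0$. This recovers the $\chi^2_m$ limit of Tang et al. (2026a).

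For a general family, let $c_\alpha$ be the upper $\alpha$-quantile of $\sup_A\chi^2_A$, and suppose that it lies in the range of the theorem. Let $\hat A\in\mathcal A$ be selected from the data in any way. Then the region $\{\epsilon:\ell_{\hat A}(\epsilon)\le c_\alpha\}$ misses $\epsilon^*$ with probability at most $\alpha\{1+C\delta_n(c_\alpha)\}$.

For fixed $m$ and $V$, the error vanishes when $x=o(n\nu/\log^{10}n)$. Only the logarithmic factor in this range can be improved.

**Proposition 1.** *Let $\mathcal A$ consist of one group $G$ with $P(G)=4\nu$, and let $M$ be Bernoulli$(1/2)$ given $G$. If $n\nu\ge1$ and $x\ge10n\nu$, then the ratio of probabilities in Theorem 1 is at least $e^{n\nu}/2$.*

**Remark 2.** Theorem 1 is false for the closed-form Euclidean statistic of Tang et al. (2026a). When the only group is the whole population, that statistic is $n/(n-1)$ times the square of Student's statistic. For $x=o(n^{1/2})$, its tail ratio is asymptotic to $\cosh\{\kappa_3x^{3/2}/(3\sqrt n)\}$, where $\kappa_3$ is the skewness (Wang, 2005; Liu and Shao, 2014). If $\kappa_3\ne0$, this diverges when $x/n^{1/3}\to\infty$.

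### 3.2 Certification with a data-driven critical value

The law of $\sup_A\chi^2_A$ depends on $P$, so $c_\alpha$ must be estimated. Let $\Pi_A(\epsilon)$ be the orthogonal projection onto the column space of the $n\times|A|$ matrix with rows $g_A(Z_i;\epsilon)^\top$. Let $\xi\sim N(0,I_n)$ be independent of the data. Define $\hat c_\alpha(\epsilon)$ as the upper $\alpha$-quantile, given the data, of $\sup_A\xi^\top\Pi_A(\epsilon)\xi$.

**Algorithm 1** (certification at level $\alpha$).

1. Compute $\sup_A\ell_A(0)$ from (3.1).
2. Compute $\hat c_\alpha(0)$.
3. Reject $H_0$ if the first quantity exceeds the second.

Put $\delta_{n,\alpha}=\delta_n(\log(1/\alpha)+H)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if C1–C3 hold, $0<\alpha\le1/5$ and $\delta_{n,\alpha}\le c$, then*
$$\left|\frac1\alpha\,\mathbb P\Big\{\sup_{A\in\mathcal A}\ell_A(\epsilon^*)>\hat c_\alpha(\epsilon^*)\Big\}-1\right|\le C\delta_{n,\alpha}.$$

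For fixed $m$ and $V$, Algorithm 1 therefore has size $\alpha\{1+o(1)\}$ whenever $\log(n/\alpha)=o(n\nu/\log^{10}n)$. Inverting the test gives a confidence region for the entire function $\epsilon^*$.

## 4 Flagging performance disparities

Fix a tolerance $\epsilon_0$ with $\theta_P+\epsilon_0\in[0,1]$. For every $G\in\mathcal G$ we test
$$H_0(G):\epsilon^*_G\le\epsilon_0\quad\text{against}\quad H_1(G):\epsilon^*_G>\epsilon_0 .$$
Let $g^0_G=(M-\theta_P-\epsilon_0)\mathbf 1_G$. The one-sided EL statistic is
$$T(G)=2\sup_{s\ge0}\sum_i\log\{1+s\,g_G^0(Z_i)\}.$$
Let $\hat c^+_\alpha$ be the upper $\alpha$-quantile, given the data, of
$$\sup_{G\in\mathcal G}\frac{\{\sum_i\xi_i\,g_G^0(Z_i)\}_+^2}{\sum_ig^0_G(Z_i)^2},$$
where $0/0=0$. We flag every group with $T(G)>\hat c^+_\alpha$.

**Theorem 3.** *Let $\mathcal A$ consist of all single groups in $\mathcal G$, so that $m=1$. Under the hypotheses of Theorem 2,*
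$$\mathbb P\{\text{some }G\text{ with }\epsilon_G^*\le\epsilon_0\text{ is flagged}\}\le\alpha(1+C\delta_{n,\alpha}).$$
*If $\epsilon^*_G=\epsilon_0$ for all $G$, this probability is also at least $\alpha(1-C\delta_{n,\alpha})$.*

The upper bound also applies to the false flagging rate, which never exceeds the familywise error. Tang et al. (2026a,b) treat that rate at a fixed level for finitely many disjoint groups.

## 5 Concluding remarks

The Wilks approximation for EL remains accurate after a search over a VC class, in relative error and down to exponentially small probabilities. We do not claim that the exponents $10$ and $1/8$ are optimal. In particular, for one list at a fixed level, Shen and Xu (2026) allow a much larger dimension under their assumptions. We also do not address the cost of computing the supremum or a far Gaussian quantile.

As in the theorem we extend, the target is known. If it is unknown, one can reject $H_0$ only when Algorithm 1 rejects for every candidate target. By Theorem 2, that test has level at most $\alpha(1+C\delta_{n,\alpha})$. A calibration that is not conservative in this case is left open.

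## References

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Cherian, J. J. and Candès, E. J. (2024). Statistical inference for fairness auditing. *J. Mach. Learn. Res.* 25(149), 1–49.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 1564–1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

*Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). arXiv:2612.20356.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

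Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37, 1079–1111.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31, 2167–2215.

Kearns, M., Neel, S., Roth, A. and Wu, Z. S. (2018). Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *Proc. ICML*.

König, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. *Ann. Statist.* 48, 655–678.

Kuchibhotla, A. K., Mukherjee, S. and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27, 192–217.

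Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling $T^2$-statistic with applications to global tests. *Ann. Statist.* 41, 296–322.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.

Mykland, P. A. (1999). Bartlett identities and large deviations in likelihood theory. *Ann. Statist.* 27, 1105–1117.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

Robinson, J., Ronchetti, E. and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate M-estimates. *Ann. Statist.* 31, 1154–1169.

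Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3, 4–49.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6, 191–213.

Tang, J., Xie, C., Zeng, X. and Zhu, L. (2026a). Empirical likelihood-based fairness auditing: distribution-free certification and flagging. arXiv:2601.20269.

Tang, J., Xie, C. and Zhu, L. (2026b). Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005.

Wang, Q. (2005). Limit theorems for self-normalized large deviation. *Electron. J. Probab.* 10, 1260–1285.

---

# SUPPLEMENTAL MATERIAL

## A Comparison of maxima

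### A.1 Conventions and auxiliary lemmas

Fix $x\ge x_0$, $B\ge1$ and $H\ge\log n$. Put
$$t=\sqrt{x/n},\qquad \eta=Bt\sqrt H,\qquad \delta=(B^2xH^{10}/n)^{1/8},$$
so that
$$\delta^4=\eta H^{9/2}=BtH^5.\tag{A.1}$$
Constants $c,C$ and those in $O(\cdot)$ depend only on $x_0$ and on any constant called $K$ in a hypothesis. We always assume that $\delta$ is below a sufficiently small such constant. Then $n$ is large, $x,H\le n$, and $n/B^2$ exceeds any prescribed multiple of $x+H$. Multiplying $B$ or $H$ by a constant affects only the constants.

A quantity is *negligible* if its absolute value is at most $Ce^{-x/2-2H}$. Since $\bar\Phi(\sqrt x)\ge cn^{-1/2}e^{-x/2}$, a negligible quantity is $O(\delta)\bar\Phi(\sqrt x)$.

For a nonempty countable family $\mathcal U$ of unit vectors in a Hilbert space, define
$$\Gamma_{\mathcal U}(x)=\mathbb P\Big\{\sup_{u\in\mathcal U}W(u)>\sqrt x\Big\},\qquad d_{uv}=\|u-v\|,\qquad\rho_{uv}=d_{uv}+x^{-1/2}.$$
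Note that $\Gamma_{\mathcal U}(x)\ge\bar\Phi(\sqrt x)$ and $\rho_{uv}\le C$.

The family *has entropy $H$* if, for each integer $j\ge1$, it contains an $n^{-3j}$-net of at most $e^{jH}$ points. Its subfamilies and its images under 2-Lipschitz maps then have entropy $2H$. We use the inequalities of Bernstein, Slepian, Dudley and Borell in their standard forms.

**Lemma A.1.**

*(a) For $0\le z'\le z$,*
$$\Gamma_{\mathcal U}(z^2)\le\Gamma_{\mathcal U}(z'^2)\le e^{(1+z)(z-z')}\Gamma_{\mathcal U}(z^2).$$

*(b) If $\mathcal U$ has entropy $H$ and $\mathcal V\subset\mathcal U$ is an $n^{-3}$-net, then*
$$\Gamma_{\mathcal V}(x)\le\Gamma_{\mathcal U}(x)\le(1+C/n)\Gamma_{\mathcal V}(x).$$

*Proof.* Part (a) uses the density argument of Chernozhukov et al. (2015). By monotone convergence we may take $\mathcal U$ finite, without repetitions. The density of the maximum at $y$ is the standard normal density times
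$$\sum_u\mathbb P\{W(v)-\langle u,v\rangle W(u)\le(1-\langle u,v\rangle)y\ \text{ for all }v\}.$$
This factor is nondecreasing in $y$. Hence $\Gamma_{\mathcal U}(z^2)/\bar\Phi(z)$ is nondecreasing in $z$. The normal hazard rate at $z\ge0$ is at most $1+z$, which gives (a).

For (b), Dudley's bound gives
$$\mathbb E\sup_{d_{uv}\le n^{-3}}|W(u)-W(v)|\le Cn^{-3}\sqrt H.$$
By Borell's inequality, this supremum exceeds $Cn^{-5/2}$ with probability at most $e^{-n}$. Now use (a) and $e^{-n}\le Cn^{-1}\bar\Phi(\sqrt x)$. ∎

**Lemma A.2** (Sakhanenko, 1984). *Let $y_1,\dots,y_k$ be independent centered random variables. Suppose that $\lambda\mathbb E|y_i|^3e^{\lambda|y_i|}\le\mathbb Ey_i^2$ for some $\lambda>0$ and all $i$, and let $\sigma^2=\sum_i\mathbb Ey_i^2$. There is a coupling with a standard normal variable $\xi$ such that*
$$\mathbb E\exp\Big(c\lambda\Big|\sum_iy_i-\sigma\xi\Big|\Big)\le1+\lambda\sigma,$$
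*where $c>0$ is absolute.*

### A.2 A comparison with relative error

Let $\mathcal V$ be a family of at most $e^H$ unit vectors. Consider a random vector $\zeta=(\zeta_u)_{u\in\mathcal V}$ with $\mathbb Ee^{\zeta_u}=e^{-t^2/2}$ for all $u$. Let $\mathbb P_u$ be the measure with density $e^{\zeta_u+t^2/2}$, and let $\mathbb E_u$ be its expectation. With $u$ fixed, write $D_v=\zeta_v-\zeta_u$.

We call $\zeta$ *admissible*, with constant $K$, if the following hold for all $u,v,w$:
$$\mathbb E_u\zeta_u=0,\qquad|\mathbb E_uD_v+t^2d_{uv}^2/2|\le K\eta t^2\rho_{uv}^2;\tag{A.2}$$
$$\begin{gathered}|\mathbb E_u\zeta_u^2-t^2|\le K\eta t^2,\qquad|\mathbb E_u\zeta_uD_v-t^2\langle u,v-u\rangle|\le K\eta t^2\rho_{uv},\\ |\mathbb E_uD_vD_w-t^2\langle v-u,w-u\rangle|\le K\eta t^2(\rho_{uv}^2+\rho_{uw}^2);\end{gathered}\tag{A.3}$$
$$\mathbb E_u[\zeta_u^2e^{|\zeta|_\infty/\eta}]\le Kt^2,\qquad\mathbb E_u[D_v^2e^{|\zeta|_\infty/\eta}]\le Kt^2\rho_{uv}^2.\tag{A.4}$$
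When several independent vectors are involved, $\mathbb P_u$ tilts each of them. They remain independent under $\mathbb P_u$.

**Lemma A.3.** *Let $(W'_u)_{u\in\mathcal V}$ be jointly Gaussian standard normal variables, and put $d_{uv}'^2=\mathbb E(W_u'-W_v')^2$. If $|d_{uv}'^2-d_{uv}^2|\le K\eta\rho_{uv}^2$ for all $u,v$, then $\zeta_u=tW'_u-t^2$ is admissible with constant $C$.*

*Proof.* Clearly $\mathbb Ee^{\zeta_u}=e^{-t^2/2}$. Under $\mathbb P_u$ the covariances are unchanged, and $\mathbb E_u\zeta_v=-t^2d_{uv}'^2/2$. Conditions (A.2) and (A.3) follow by polarization, using $\rho_{vw}\le\rho_{uv}+\rho_{uw}$ and $t^2\le\eta$.

Jensen's inequality gives
$$\mathbb Ee^{2|W'|_\infty/\sqrt H}\le\big(\mathbb Ee^{2\sqrt H|W'|_\infty}\big)^{1/H}\le(2e^{3H})^{1/H}\le C.$$
Since $\eta\ge t\sqrt H$, it follows that $\mathbb E_ue^{2|\zeta|_\infty/\eta}\le C$. The Cauchy–Schwarz inequality now gives (A.4). ∎

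**Proposition A.1.** *Let $S$ be the sum of $n$ independent copies of an admissible vector $\zeta$. For $|s|\le\delta$,*
$$\mathbb P\{\max_uS_u>s\}=\{1+O(\delta)\}\,\Gamma_{\mathcal V}(x).$$

*Proof.* Write $p_\zeta(s)$ for the left side. We compare $\zeta$ with $\zeta^0=(tW(u)-t^2)_u$, which is admissible by Lemma A.3. Until the last step, we assume only $|s|\le1$.

**Step 1: distant coordinates.** Taylor's formula and (A.2)–(A.4) give
$$\mathbb E_ue^{D_v/2}\le1-t^2d_{uv}^2/8+C\eta t^2\rho_{uv}^2\le1-t^2d_{uv}^2/10+1/n.$$
Call a pair $(u,v)$ *far* if $xd_{uv}^2>240H$, and *near* otherwise. If $U$ is a sum of between $n/2$ and $n$ independent admissible vectors, then
$$\mathbb E_ue^{(U_v-U_u)/2}\le3e^{-12H}\quad\text{for far pairs}.\tag{A.5}$$

**Step 2: removing a short block.** Let
$$k=\lceil c_1n\delta^2/H^2\rceil,\qquad\sigma^2=kt^2,$$
where $c_1>0$ is a small constant chosen below. By (A.1), $n\delta^2/H^2\ge n\sqrt t$ is large. Hence $k\le n/4$, and $\sigma^2$ lies between $c_1x\delta^2/H^2$ and twice that number.

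Write $S=S'+S''$, where $S'$ is the sum of the first $k$ vectors. Let $u^*$ be the first maximizer of $S''_u$. We claim that
$$\mathbb P\{\max_vS_v>s,\ S_{u^*}\le s-\delta\}\ \text{ is negligible}.\tag{A.6}$$
On this event, some pair $(u,v)$ satisfies $S_v>s$, $S''_u\ge S''_v$ and $S'_v-S'_u>\delta$. By a change of measure, the probability for a given pair is at most
$$e^{1-x/2}\,\mathbb P_v\{S_u''\ge S_v'',\ S_v'-S_u'>\delta\}.$$
For a far pair, the last probability is at most $3e^{-12H}$ by (A.5).

For a near pair, take $\lambda=13H/\delta$. Since $\lambda\eta$ is small, (A.2) and (A.4) give $\mathbb E_ve^{\lambda(\zeta_v-\zeta_u)}\le\exp(C\lambda^2t^2\rho_{uv}^2)$. As $x\rho_{uv}^2\le CH$,
$$\mathbb P_v\{S'_v-S'_u>\delta\}\le\exp(-13H+Cc_1H)\le e^{-12H}$$
for sufficiently small $c_1$. Summing over at most $e^{2H}$ pairs proves (A.6).

**Step 3: smoothing by the short block.** Let $\kappa(y)=e^{-y}\mathbf 1\{y>0\}$. A change of measure gives
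$$\mathbb P\{S'_u>-y\}=e^{y-\sigma^2/2}\,\mathbb E_u\kappa(y+S_u').\tag{A.7}$$
With $\xi$ standard normal, put
$$q(y)=\mathbb E\kappa(y+\sigma\xi)+e^{-8H},\qquad\psi(y)=e^yq(y).$$
The function $\psi$ is increasing, because $e^y\kappa(y+\sigma\xi)=e^{-\sigma\xi}\mathbf 1\{\sigma\xi>-y\}$.

By (A.2)–(A.4), Lemma A.2 applies to $S_u'$ under $\mathbb P_u$ with parameter $c/\eta$. The variance is $\sigma_u^2=\sigma^2\{1+O(\eta)\}$. In that coupling,
$$\mathbb P_u\{|S_u'-\sigma_u\xi|>\delta\}\le C\sqrt n\,e^{-c\delta/\eta}\le e^{-8H}.$$
If $|y-y'|\le\delta$, then $e^{-2\delta}\kappa(y'-\delta)\le\kappa(y)\le e^{2\delta}\kappa(y'+\delta)$. Moreover, the densities of $\sigma_u\xi$ and $\sigma\xi$ have ratio $1+O(\eta H)$ on $[-5\sigma\sqrt H,5\sigma\sqrt H]$. Each has mass at most $e^{-8H}$ outside this interval. Thus, for all $u$ and $y$,
$$(1-C\delta)q(y-\delta)-Ce^{-8H}\le\mathbb E_u\kappa(y+S_u')\le(1+C\delta)q(y+\delta)+Ce^{-8H}.\tag{A.8}$$

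Set $\beta=H/\delta$, and define
$$F(a)=\beta^{-1}\log\sum_ve^{\beta a_v},\qquad \pi_v(a)=e^{\beta(a_v-F(a))},\qquad I_\zeta(s)=e^{-\sigma^2/2}\,\mathbb E\psi(F(S'')-s).$$
Then $\max_va_v\le F(a)\le\max_va_v+\delta$, and the weights $\pi_v(a)$ sum to one.

Condition on $S''$, and apply (A.7) and (A.8) with $u=u^*$. The additive errors are negligible, since $e^{-\sigma^2/2}\mathbb E\exp(\max_vS''_v)\le e^{H-x/2}$. Together with (A.6), this gives, up to negligible terms,
$$(1-C\delta)I_\zeta(s+2\delta)\le p_\zeta(s)\le(1+C\delta)I_\zeta(s-2\delta).\tag{A.9}$$
The same bounds hold for $\zeta^0$, with the same $k$.

**Step 4: replacing one summand.** Put $\omega=\sqrt H/\sigma$ and $\gamma=\beta+\omega$. Then
$$\gamma\le CH^{3/2}/\delta,\qquad x\omega^2\le CH^3/\delta^2,\qquad\gamma\eta\le C\delta^3.\tag{A.10}$$
For $j=1,2,3$, we have $q^{(j)}(y)=\sigma^{-j}\mathbb E[\kappa(y+\sigma\xi)\mathrm{He}_j(\xi)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Split this expectation at $|\xi|=5\sqrt H$ and use $q\ge e^{-8H}$. This gives $|q^{(j)}|\le C\omega^jq$, and hence $|(\log q)^{(j)}|\le C\omega^j$.

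Let $\Psi(a)=\psi(F(a)-s)$. Fix $a$ and $u$. For $0\le\tau\le1$, set
$$f(\tau)=F(a+\tau D)-s,\qquad J(\tau)=e^{-\tau\zeta_u}\Psi(a+\tau\zeta)=e^{f(\tau)}q\big(f(\tau)+\tau\zeta_u\big).$$
Then $J(0)=\Psi(a)$ and
$$\mathbb E\Psi(a+\zeta)=e^{-t^2/2}\,\mathbb E_uJ(1).\tag{A.11}$$

Let $[\cdot]_\tau$ denote averaging over $v$ with weights $\pi_v(a+\tau D)$. We have $f'=[D]_\tau$, $f''=\beta([D^2]_\tau-[D]_\tau^2)$ and $|f'''|\le8\beta^2[|D|^3]_\tau$. Put $l_j=(\log q)^{(j)}(f(0))$, which is not random. Differentiation gives
$$\begin{aligned}
J'(0)/J(0)&=(1+l_1)[D]_0+l_1\zeta_u,\\
J''(0)/J(0)&=\{(1+l_1)[D]_0+l_1\zeta_u\}^2+(1+l_1)\beta([D^2]_0-[D]_0^2)+l_2([D]_0+\zeta_u)^2,\\
|J'''(\tau)|&\le CJ(\tau)\{\gamma^3[|D|^3]_\tau+\omega^3|\zeta_u|^3\}.
\end{aligned}$$
By (A.2) and (A.3), replacing $\zeta$ by $\zeta^0$ changes $\mathbb E_uJ'(0)$ and $\mathbb E_uJ''(0)$ by at most
$$C\Psi(a)\eta t^2\{\gamma^2[\rho_{u\cdot}^2]_0+\omega^2\}.$$
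Here the mixed term is absorbed using $2\gamma\omega\rho_{uv}\le\gamma^2\rho_{uv}^2+\omega^2$.

The ratios $J(\tau)/J(0)$ and $\pi_v(a+\tau D)/\pi_v(a)$ lie between $e^{-C\gamma|\zeta|_\infty}$ and $e^{C\gamma|\zeta|_\infty}$. Since $\gamma\eta$ is small, (A.4) gives, for either vector,
$$\mathbb E_u|J'''(\tau)|\le C\Psi(a)\eta t^2\{\gamma^3[\rho_{u\cdot}^2]_0+\omega^3\}.$$
Taylor's formula, (A.11) and $\rho_{uv}\le C$ now yield
$$|\mathbb E\Psi(a+\zeta)-\mathbb E\Psi(a+\zeta^0)|\le C\Psi(a)\eta t^2\{\beta^3[\rho_{u\cdot}^2]_0+\gamma\omega^2\}.$$
The left side does not depend on $u$, so we may average over $u$ with weights $\pi_u(a)$. By (A.1) and (A.10), $\eta\beta^3\le\delta/H$ and $\eta x\gamma\omega^2\le C\delta$. Therefore
$$|\mathbb E\Psi(a+\zeta)-\mathbb E\Psi(a+\zeta^0)|\le\frac{C\delta}n\,\Psi(a)\Big\{1+\frac xH\sum_{u,v}\pi_u(a)\pi_v(a)d_{uv}^2\Big\}.\tag{A.12}$$
Also $\mathbb E_u|\zeta^0|_\infty\le C\eta$. By (A.11), the lower bound on $J(1)/J(0)$ and Jensen's inequality,
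$$\mathbb E\Psi(a+\zeta^0)\ge c\Psi(a).\tag{A.13}$$

**Step 5: replacing all summands.** Let $U$ be a sum of $j=n-k-1$ independent vectors, each distributed as $\zeta$ or $\zeta^0$. We integrate (A.12) over $a=U$. The near pairs contribute at most $240$ inside the braces.

For the far pairs, $\pi_u(a)\le e^{(a_u-F(a))/2}$ and $q\le2$ imply
$$\Psi(a)\pi_u(a)\pi_v(a)\le Ce^{(a_u+a_v)/2}.$$
By (A.5) and $xd_{uv}^2/H\le4n\le4e^H$,
$$\mathbb E\Big[\Psi(U)\,\frac xH\sum_{\text{far}}\pi_u(U)\pi_v(U)d_{uv}^2\Big]\le Ce^{-jt^2/2-9H}.$$
This is at most $C\,\mathbb E\Psi(U)$, because $q\ge e^{-8H}$ gives $\mathbb E\Psi(U)\ge ce^{-jt^2/2-8H}$. Hence (A.12) and (A.13) show that
$$\mathbb E\Psi(U+\zeta)=\{1+O(\delta/n)\}\,\mathbb E\Psi(U+\zeta^0).$$
Replacing the $n-k$ summands of $S''$ one at a time gives $I_\zeta(s)=\{1+O(\delta)\}I_{\zeta^0}(s)$.

Now let $|s|\le\delta$. Applying (A.9) to both vectors gives, up to negligible terms,
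$$(1-C\delta)\,p_{\zeta^0}(s+4\delta)\le p_\zeta(s)\le(1+C\delta)\,p_{\zeta^0}(s-4\delta).$$
Finally, $p_{\zeta^0}(y)=\mathbb P\{\max_uW(u)>\sqrt x+y/\sqrt x\}$. Lemma A.1(a) completes the proof. ∎

**Lemma A.4.** *Let $\mathcal U$ and $\mathcal U'$ be families of unit vectors with a common index set, both of entropy $H$. Denote their distances by $d$ and $d'$. If*
$$d'_{uv}\le d_{uv}+K\eta(d_{uv}+x^{-1/2})\quad\text{for all }u,v,$$
*then $\Gamma_{\mathcal U'}(x)\le(1+C\delta)\Gamma_{\mathcal U}(x)$.*

*Proof.* By Lemma A.1(b), we may restrict the indices to the union of two $n^{-3}$-nets, one for each family. The hypothesis gives $d'^2\le(1+C_0\eta)d^2+C_0\eta/x$ for a constant $C_0$.

Put $b=C_0\eta/x$ and $a=C_0\eta+b$. Let $W$ and $W'$ be the two Gaussian processes. With further independent standard normal variables $\xi_0$ and $\xi_u$, define
$$\widetilde W'_u=\sqrt{1-a}\,W'_u+\sqrt a\,\xi_0,\qquad\widetilde W_u=\sqrt{1-b}\,W_u+\sqrt b\,\xi_u.$$
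For distinct indices, their squared distances satisfy $(1-a)d'^2\le(1-b)d^2+2b$. By Slepian's inequality, $\max\widetilde W'$ is stochastically smaller than $\max\widetilde W$.

By Lemma A.3 and Proposition A.1, these two maxima exceed $\sqrt x$ with probabilities $\{1+O(\delta)\}\Gamma_{\mathcal U'}(x)$ and $\{1+O(\delta)\}\Gamma_{\mathcal U}(x)$, respectively. ∎

## B Proofs of the results in Section 3

Call a countable class $\mathcal U$ of functions *regular* if

- $\|u\|=1$ and $|u|\le B$ for every $u\in\mathcal U$; and
- for every probability measure $Q$ and integer $j\ge1$, the class contains an $n^{-3j}$-net in $L_2(Q)$ of at most $e^{jH}$ points.

Call it *centered* if $Pu=0$ for all $u$. Put
$$L(f)=\sum_i\log\{1+f(Z_i)\},\qquad\ell(\mathcal U)=2\sup_{u\in\mathcal U,\ s\ge0}L(su),$$
with $\ell(\emptyset)=0$.

### B.1 Finite classes

**Lemma B.1.** *Let $\mathcal V$ consist of at most $e^H$ functions with $Pu=0$, $\|u\|=1$ and $|u|\le B$. Then*
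$$\mathbb P\{\ell(\mathcal V)>x\}=\{1+O(\delta)\}\Gamma_{\mathcal V}(x).$$

*Proof.* **Step 1: an admissible vector.** Let $r(y)=(1+y)\log(1+y)-y-y^2/2$. Then $|r'(y)|\le y^2$ for $|y|\le1/2$. On $[0,2t]$, the function
$$k_u(s)=P[(1+su)\log(1+su)]=s^2/2+P[r(su)]$$
has derivative $s\{1+O(Bt)\}$. Thus $k_u(t_u)=t^2/2$ has a solution $t_u=t\{1+O(Bt)\}$. Moreover,
$$|k_u(s)-k_v(s)|\le s^3P[(u^2+v^2)|u-v|]\le2Bs^3d_{uv},$$
so $|t_u-t_v|\le CBt^2d_{uv}$.

Set $f_u=t_uu$ and $\zeta_u=\log\{1+f_u(Z)\}-t^2/2$. Then $\mathbb Ee^{\zeta_u}=e^{-t^2/2}$, the density of $\mathbb P_u$ is $1+f_u=1+O(Bt)$, and $\mathbb E_u\zeta_u=0$. Pointwise, $D_v=(f_v-f_u)\{1+O(Bt)\}$. Hence
$$\|\zeta_u-tu\|\le CBt^2,\qquad\|D_v-t(v-u)\|\le CBt^2d_{uv},\qquad|\zeta|_\infty\le CBt.$$
These bounds and the Cauchy–Schwarz inequality give (A.3) and (A.4). Since $\mathbb E_ue^{D_v}=1$,
$$\mathbb E_uD_v=-\mathbb E_u(e^{D_v}-1-D_v)=-\tfrac12t^2d_{uv}^2\{1+O(Bt)\}.$$
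This gives (A.2). Proposition A.1 therefore applies to $S_u=L(f_u)-x/2$.

**Step 2: maximizing over the multiplier.** If $\max_uS_u>0$, then $\ell(\mathcal V)>x$. It remains to show that the event $\{\ell(\mathcal V)>x,\ \max_uS_u\le-\delta\}$ has negligible probability.

Fix $u$. Write $f_i=f_u(Z_i)$, and define
$$R=\sum_i\Big\{\log(1+f_i)-\frac{f_i}{1+f_i}\Big\}-\frac x2,\qquad\phi(\theta)=L((1-\theta)f_u)-\frac x2\quad(\theta\le1).$$
Each summand in $R$ is $\frac12f_i^2\{1+O(Bt)\}$. We have $\mathbb E_uR=0$ and $\mathbb ER=O(xBt)$. Under either measure, the summands are bounded by $CB^2t^2$ and have total variance at most $CxB^2t^2$. Bernstein's inequality gives
$$\mathbb P\{|R|>x/8\}\le2e^{-cn/B^2},\qquad\mathbb P_u\{R^2/x>y\}\le2e^{-cy/(Bt)^2}\quad(0\le y\le x).\tag{B.1}$$

Suppose that $|R|\le x/8$ and $S_u\le-\delta$. Then $\sum_if_i^2\ge(3x/4)(1-CBt)$, so $\phi''\le-x/2$ on $[-1,1]$. Since $\phi(0)=S_u$ and $\phi'(0)=R-S_u$,
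$$\phi(\theta)\le(1-\theta)S_u+\theta R-x\theta^2/4\qquad(|\theta|\le1).$$
The right side is nonpositive for $1/2\le|\theta|\le1$. The bound also gives $\phi(-1)<\phi(0)$, so concavity gives $\phi<0$ on $(-\infty,-1]$. For $|\theta|\le1/2$, the right side is at most $S_u/2+R^2/x$.

Thus $\sup\phi>0$ forces $\delta\le-S_u<2R^2/x$. By a change of measure and (B.1),
$$\begin{aligned}\mathbb P\{\sup\phi>0,\ S_u\le-\delta,\ |R|\le x/8\}&\le e^{-x/2}\,\mathbb E_u\big[e^{2R^2/x};\ \delta/2<R^2/x\le x/64\big]\\&\le Ce^{-x/2-c\delta/(Bt)^2}.\end{aligned}$$
Since $\delta/(Bt)^2=H^{10}/\delta^7$, this bound remains negligible after summation over $u$. So does the first bound in (B.1). ∎

### B.2 Infinite classes

For a regular class $\mathcal U$, fix an $n^{-3}$-net $\mathcal V$ in $L_2(P)$ with at most $e^H$ points. Let $v_u\in\mathcal V$ be nearest to $u$, and put
$$\Delta=\sup_{u}\sum_i|u(Z_i)-v_u(Z_i)|,\qquad\mathcal E_0=\{\inf_u\|u\|_n\ge1/2\}.$$

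**Lemma B.2.** *For every probability measure $Q\le2P$ and every $y>0$,*
$$Q^n\{\Delta>y\}\le3e^{2H-y/(10B)}.$$
*Moreover, $\mathbb P(\mathcal E_0^c)$ is negligible.*

*Proof.* We use the symmetrization argument of Vapnik and Chervonenkis. Let $Z_1',\dots,Z_n'$ be a second sample from $Q$. For each $u$, Markov's inequality shows that $\sum_i|u-v_u|(Z_i')\le1$ with probability at least $1/2$. So $Q^n\{\Delta>y\}$ is at most twice the probability that
$$\sum_i\{|u-v|(Z_i)-3|u-v|(Z_i')\}>y-3\quad\text{for some }u\in\mathcal U,\ v\in\mathcal V.$$

Condition on the unordered pairs $\{Z_i,Z_i'\}$. Replace $u$ by a point of an $n^{-3}$-net for the empirical measure of all $2n$ observations. This changes the sum by at most $1$ and leaves at most $e^{2H}$ pairs $(u,v)$.

For $a,a'\in[0,2B]$ and $\lambda=1/(10B)$,
$$\tfrac12\{e^{\lambda(a-3a')}+e^{\lambda(a'-3a)}\}\le1-\lambda(a+a')+5\lambda^2(a^2+a'^2)\le1.$$
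Each pair $(u,v)$ therefore contributes probability at most $e^{-\lambda(y-4)}$. This proves the first claim.

For the second, use $\mathbb P_nu^2\ge\mathbb P_nv_u^2-2B\Delta/n$. Bernstein's inequality gives $\mathbb P\{\mathbb P_nv^2<1/2\}\le e^{-cn/B^2}$ for each $v\in\mathcal V$. Combine this with the first claim at $y=n/(8B)$. ∎

**Lemma B.3.** *Let $\mathcal U$ be regular and centered. On $\mathcal E_0\cap\{\ell(\mathcal U)>x\}$, we have $\ell(\mathcal V)>x-12t\Delta$. For every event $E$ determined by the sample,*
$$\mathbb P(E\cap\{\ell(\mathcal U)>x\})\le Ce^{-x/2+2H}\sup_QQ^n(E)^{1/2}+Ce^{-x/2-2H},$$
*where $Q$ ranges over probability measures with $|dQ/dP-1|\le3Bt$.*

*Proof.* Work on $\mathcal E_0\cap\{\ell(\mathcal U)>x\}$, and choose $u$ with $\sup_{s\ge0}L(su)>x/2$. We claim that $L(su)>x/2$ for some $s\in[0,3t]$.

If not, concavity makes the derivative of $s\mapsto L(su)$ positive at $3t$. Its second derivative on $[0,3t]$ is at most $-n/5$. Hence $L(3tu)\ge9nt^2/10>x/2$, a contradiction.

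For this $s$ and $v=v_u$, we have $L(sv)>x/2-6t\Delta$. This proves the first assertion.

Round $s$ to the grid $\{3tj/n:1\le j\le n\}$. This changes $L(sv)$ by at most $6Bt\le1$. There are at most $e^{2H}$ pairs $(s,v)$, and $e^{L(sv)}$ is the density of $Q^n$ for $dQ=(1+sv)\,dP$. Hence
$$\mathbb P(E\cap\mathcal E_0\cap\{\ell(\mathcal U)>x\})\le e^{1-x/2+2H}\sup_Q\mathbb E_{Q^n}[\mathbf 1_Ee^{6t\Delta}].$$
Since $BtH$ is small, Lemma B.2 gives $\mathbb E_{Q^n}e^{12t\Delta}\le C$. Apply the Cauchy–Schwarz inequality and add $\mathbb P(\mathcal E_0^c)$. ∎

**Proposition B.1.** *If $\mathcal U$ is regular and centered, then*
$$\mathbb P\{\ell(\mathcal U)>x\}=\{1+O(\delta)\}\Gamma_{\mathcal U}(x).$$

*Proof.* Take $E=\{\Delta>100BH\}$ in Lemma B.3. Lemma B.2 gives $Q^n(E)\le3e^{-8H}$. Off $E$, we have $12t\Delta\le\delta$ by (A.1). Thus
$$\mathbb P\{\ell(\mathcal V)>x\}\le\mathbb P\{\ell(\mathcal U)>x\}\le\mathbb P\{\ell(\mathcal V)>x-\delta\}+Ce^{-x/2-2H}.$$
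Apply Lemma B.1 at $x$ and at $x-\delta\ge x_0/2$, and then Lemma A.1. ∎

### B.3 Estimated critical values

On $\mathcal E_0$, the functions $\hat u=u/\|u\|_n$ are unit vectors in $L_2(\mathbb P_n)$. Let $\hat d_{uv}$ be their distances. Their Gaussian process can be realized as
$$\hat W(u)=\frac{\sum_i\xi_iu(Z_i)}{\{\sum_iu(Z_i)^2\}^{1/2}}.$$
Let $\hat\Gamma(y)$ be the conditional probability that $\sup_u\hat W(u)>\sqrt y$. Put $\hat c=\inf\{y\ge0:\hat\Gamma(y)\le\alpha\}$. Off $\mathcal E_0$, any nonnegative value of $\hat c$ may be used.

In every Hilbert space,
$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|^2\le\frac{\|f-g\|^2}{\|f\|\,\|g\|}.\tag{B.2}$$
Hence the family $\{\hat u\}$ has entropy $2H$ on $\mathcal E_0$.

**Lemma B.4.** *Let $\mathcal U$ be regular, and let $Q$ be a probability measure with $|dQ/dP-1|\le KBt$. With $Q^n$-probability at least $1-Ce^{-KH}$, the event $\mathcal E_0$ holds and*
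$$|\hat d_{uv}-d_{uv}|\le C\big(Bt\,d_{uv}+B\sqrt{H/n}\big)\quad\text{for all }u,v\in\mathcal U.\tag{B.3}$$

*Proof.* Put $\varepsilon=B\sqrt{H/n}$. By Bernstein's inequality, a union bound and Lemma B.2, the following hold with the stated probability, for all $u,v\in\mathcal V$:
$$|(\mathbb P_n-Q)u^2|\le C\varepsilon,\qquad|(\mathbb P_n-Q)(u-v)^2|\le C(\varepsilon d_{uv}+\varepsilon^2),\qquad\Delta\le CBH.$$
We also have $Qu^2=1+O(Bt)$, $Q(u-v)^2=d_{uv}^2\{1+O(Bt)\}$, and
$$Q(u^2-v^2)=(Q-P)[(u-v)(u+v)]=O(Bt\,d_{uv}).$$
It follows that $\|u\|_n=1+O(Bt+\varepsilon)$. Likewise, both $\|u-v\|_n-d_{uv}$ and $\|u\|_n-\|v\|_n$ are $O(Bt\,d_{uv}+\varepsilon)$.

By the triangle inequality, $\|u\|_n\hat d_{uv}$ differs from $\|u-v\|_n$ by at most $|\|u\|_n-\|v\|_n|$. This proves (B.3) on $\mathcal V$.

For general $u$, we have $\|u-v_u\|\le n^{-3}\le\varepsilon$ and $\|u-v_u\|_n^2\le2B\Delta/n\le C\varepsilon^2$. These bounds and (B.2) give $\mathcal E_0$ and extend (B.3) to $\mathcal U$. ∎

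**Proposition B.2.** *Let $\mathcal U$ be regular, and put $\mathcal U_0=\{u\in\mathcal U:Pu\le0\}$. For $0<\alpha\le1/5$, let $\delta_\alpha$ be the value of $\delta$ at $x=\log(1/\alpha)+H$. If $\delta_\alpha\le c$, then*
$$\mathbb P\{\ell(\mathcal U_0)>\hat c\}\le\alpha(1+C\delta_\alpha).$$
*If $\mathcal U$ is centered, this probability is also at least $\alpha(1-C\delta_\alpha)$. The constants are absolute.*

*Proof.* Define $x_*$ by $\bar\Phi(\sqrt{x_*})=2\alpha$, so that $1/20\le x_*\le2\log(1/\alpha)$. Let $x^*$ be a sufficiently large absolute multiple of $\log(1/\alpha)+H$. For thresholds in $[x_*,x^*]$, we have $\delta\le C\delta_\alpha$.

In this proof, "negligible" refers to $x=x_*$. Negligible quantities are thus $O(\alpha\delta_\alpha)$. On $\mathcal E_0$ we have $\hat\Gamma(x_*)\ge2\alpha$, and so $\hat c\ge x_*$.

**Step 1: centering.** Let $\tau$ be a large absolute multiple of $\sqrt{(x_*+H)/n}$. Bernstein's inequality on $\mathcal V$ and Lemma B.2 show that $\sup_u(\mathbb P_n-P)u\le\tau$ outside a negligible event. When this holds, every $u$ with $Pu<-\tau$ satisfies $L(su)\le sn\mathbb P_nu\le0$ for all $s\ge0$.

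It therefore suffices to consider $\mathcal U_1=\{u:-\tau\le Pu\le0\}$, which we may assume is nonempty. Define
$$\tilde u=\frac{u-Pu}{\sqrt{1-(Pu)^2}},\qquad\widetilde{\mathcal U}=\{\tilde u:u\in\mathcal U_1\}.$$
Since $u\le u-Pu$, we have $\ell(\mathcal U_1)\le\ell(\widetilde{\mathcal U})$.

The class $\widetilde{\mathcal U}$ is centered. It is regular with parameters $CB$ and $CH$, as one sees by also discretizing the scalar $Pu$. By (B.2),
$$\|\tilde u-\tilde v\|\le(1-\tau^2)^{-1/2}d_{uv}.\tag{B.4}$$

**Step 2: distances on the rejection event.** Let $\mathcal E\subset\mathcal E_0$ be the event of Lemma B.4 for $\mathcal U$, at $x=x_*$ and with a large absolute $K$. This event does not depend on $Q$. Lemma B.3, applied to $\widetilde{\mathcal U}$, shows that
$$\mathbb P(\mathcal E^c\cap\{\ell(\widetilde{\mathcal U})>x_*\})\ \text{ is negligible}.\tag{B.5}$$

For any $x\in[x_*,x^*]$ and the corresponding $\eta$, we have $\tau\le C\eta$. On $\mathcal E$, (B.3) gives $|\hat d_{uv}-d_{uv}|\le C\eta(d_{uv}+x^{-1/2})$. Combining this with (B.4),
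$$\|\tilde u-\tilde v\|\le\hat d_{uv}+C\eta(\hat d_{uv}+x^{-1/2})\qquad(u,v\in\mathcal U_1).$$
Lemma A.4 now yields, on $\mathcal E$ and for an absolute constant $C_1$,
$$\Gamma_{\widetilde{\mathcal U}}(x)\le(1+C_1\delta_\alpha)\hat\Gamma(x)\qquad(x_*\le x\le x^*).\tag{B.6}$$
If $\mathcal U$ is centered, then $\widetilde{\mathcal U}=\mathcal U$. In that case Lemma A.4 also gives $\hat\Gamma(x)\le(1+C_1\delta_\alpha)\Gamma_{\mathcal U}(x)$ on $\mathcal E$.

**Step 3: comparing quantiles.** By Lemma A.1, $\Gamma_{\widetilde{\mathcal U}}$ is continuous. It is at least $2\alpha$ at $x_*$ and at most $2e^{CH}\bar\Phi(\sqrt{x^*})\le\alpha/2$ at $x^*$. Choose $x_-,x_+\in[x_*,x^*]$ such that
$$\Gamma_{\widetilde{\mathcal U}}(x_-)=\alpha(1+2C_1\delta_\alpha),\qquad\Gamma_{\widetilde{\mathcal U}}(x_+)=\alpha/(1+C_1\delta_\alpha).$$
By (B.6), $\hat c\ge x_-$ on $\mathcal E$. Since $\hat c\ge x_*$ on $\mathcal E_0$, (B.5) and Proposition B.1 give
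$$\mathbb P\{\ell(\mathcal U_0)>\hat c\}\le\mathbb P\{\ell(\widetilde{\mathcal U})>x_-\}+C\alpha\delta_\alpha\le\alpha(1+C\delta_\alpha).$$
In the centered case, $\hat c\le x_+$ on $\mathcal E$. The same two results then give
$$\mathbb P\{\ell(\mathcal U)>\hat c\}\ge\mathbb P\{\ell(\mathcal U)>x_+\}-C\alpha\delta_\alpha\ge\alpha(1-C\delta_\alpha).\qquad∎$$

### B.4 Proofs of Theorems 1 and 2 and Proposition 1

**Proof of Theorems 1 and 2.** Let $\mathcal U$ consist of the functions $\lambda^\top g_A$, where $A\in\mathcal A$ and $\lambda$ ranges over a countable dense subset of $\{\lambda:\lambda^\top\Sigma_A\lambda=1\}$. These functions have mean zero and norm one.

By C2, $\lambda$ has Euclidean norm at most $\nu^{-1/2}$. By C1, the functions are therefore bounded by $B=\sqrt{m/\nu}$. The smallness hypothesis implies $m/\nu\le n$.

It remains to check the entropy condition. Each function has the form $\sum_{l\le m}\lambda_l(M-\mu_l)\mathbf 1_{G_l}$, with $|\lambda_l|\le\sqrt n$ and $\mu_l\in[0,1]$. By Haussler (1995), the indicators of a class of VC dimension at most $V$ have an $r$-net in $L_2(Q)$ with at most $e(V+1)(2e/r^2)^V$ points, for every $Q$ and $0<r\le1$. For a finite class, $|\mathcal G|$ points suffice.

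Take $r=n^{-3j-3}$. Replace each indicator by a net point, and round each $\lambda_l$ and $\mu_l$ to a grid of mesh $r$. The resulting error in $L_2(Q)$ is at most $Cm\sqrt n\,r\le n^{-3j}/2$. The number of resulting functions is at most $e^{CjH}$. Moving the centers into $\mathcal U$ at most doubles the radius. Thus $\mathcal U$ is regular with parameters $B$ and $CH$.

By (3.1) and continuity in $\lambda$,
$$\ell(\mathcal U)=\sup_A\ell_A(\epsilon^*),\qquad\sup_uW(u)=\sup_A(\chi_A^2)^{1/2}.$$
On $\mathcal E_0$, we also have $\sup_u\hat W(u)=\sup_A\{\xi^\top\Pi_A(\epsilon^*)\xi\}^{1/2}$. Theorem 1 now follows from Proposition B.1, and Theorem 2 from Proposition B.2. ∎

**Proof of Proposition 1.** The statistic is infinite if the sample meets $G$ and every observation in $G$ has $M=1$. Since $1-4\nu\le(1-2\nu)^2$, $n\nu\ge1$ and $\nu\le1/4$, this event has probability
$$(1-2\nu)^n-(1-4\nu)^n\ge\tfrac12(1-2\nu)^n\ge\tfrac12e^{-4n\nu}.$$
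On the other hand, $\mathbb P\{\chi^2_1>x\}\le e^{-x/2}\le e^{-5n\nu}$. ∎

## C Proof of the theorem in Section 4

**Proof of Theorem 3.** We have $|g_G^0|\le1$ and $\|g_G^0\|^2\ge P(G)\operatorname{Var}(M\mid G)\ge\nu$. Put $u_G=g_G^0/\|g_G^0\|$. The covering argument of Section B.4 shows that $\mathcal U=\{u_G:G\in\mathcal G\}$ is regular with parameters $\nu^{-1/2}$ and $CH$.

The hypothesis $H_0(G)$ holds exactly when $Pu_G\le0$. Moreover, $T(G)=\ell(\{u_G\})$, and $\hat c^+_\alpha$ is the critical value $\hat c$ of Section B.3. A false flag therefore occurs exactly when $\ell(\mathcal U_0)>\hat c$.

If $\epsilon^*_G=\epsilon_0$ for all $G$, then $\mathcal U$ is centered. Both assertions follow from Proposition B.2. ∎
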